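# The Limits of Dirty Models for Matrix Completion with Noisy Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the DirtyIMC model of Chiang, Hsieh and Dhillon can be improved by changing its features or adding components. We allow any least-squares model that is linear in a trace-norm regularized $D\times D$ parameter, provided the model is chosen without seeing the target, the sampling distribution or the sample. Suppose a constant-rank $n\times n$ matrix has bounded latent vectors, and the given features equal these vectors except on $g$ rows and $h\ge g$ columns. For $D$ at least a fixed power of $n$ and a small error of order $1/\log n$, we show that the best distribution-free sample complexity of such a model is
$$h\cdot\max\{1,\ \min(\sqrt g,\ g/\log D)\},$$
up to factors polylogarithmic in $n$. The rate $h\sqrt g$ is attained by appending purely random features to the given ones, whereas the known guarantee is of order $n\sqrt h$. No further polynomial gain is possible until $D$ reaches about $\exp(\sqrt g)$. With noisy observations, the lower bound holds for every optimal solution at every regularization level. With exact observations, it holds for the worst optimal solution at a level fixed in advance.

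## 1 Introduction

Side information can greatly reduce the number of entries needed to complete a matrix, but real features are seldom exact. Chiang, Hsieh and Dhillon [4] addressed this with DirtyIMC, which fits $XMY^T+N$ and regularizes both $M$ and $N$ by the trace norm. If the features leave a residual of trace norm $\mathcal N$, then $\tilde O(\min(\mathcal N^2,\mathcal N\sqrt n))$ observations suffice under any sampling distribution. For Gaussian latent vectors with $g$ corrupted rows and $h\ge g$ corrupted columns, this gives $O(n\sqrt h\log n)$.

DirtyIMC is one of many possible designs. One could add cross terms, sparse components, kernels, or a huge dictionary of constructed features. The known $\Omega(n^{3/2})$ lower bound concerns only the ordinary trace-norm ball and excludes none of these. Indeed, with enough features, a lasso can represent the convex hull of any finite class.

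In this paper, we determine what all such designs can achieve as a function of their size. We work throughout with squared loss, and with models that do not depend on the target, the sampling distribution or the sample. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log n$. Our contributions are as follows:

- We show that a model of moderate size which approximates rank-one sign matrices must also fit pure noise on many rows. This yields a lower bound for every model at error of order $1/\log n$. For noisy observations and $g\ge n^{\Omega(1)}$, we also obtain $\Omega(h\sqrt{g/\log 2D})$ at constant error.
- We deduce that the guarantee of [4] in terms of $\mathcal N$ is optimal up to logarithms among all models of quasi-polynomial size, even for rank-one targets.
- For corrupted items with bounded latent vectors, we construct models that match the lower bound at every size above a fixed power of $n$. For $g=h$, random features reduce the sample complexity to $O(g^{3/2})$ at constant error, with no dependence on $n$.

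Section 2 reviews related work, and Section 3 defines the family of models. Section 4 states the results. All proofs are in Appendix A.

## 2 Related Work

Shamir and Shalev-Shwartz [13] proved that the distribution-free sample complexity of the ordinary trace-norm ball is of order $n^{3/2}$. Salakhutdinov and Srebro [12] argued that a mixture of a light block and a heavy block forces the trace norm either to underfit or to overfit. Our hard distribution follows their idea. Both arguments compute the trace norm of an explicit matrix, which we cannot do for an arbitrary feature map. The barrier can be avoided by the max-norm [14], or by weights that depend on the sampling distribution [6]. Our result shows that a fixed feature map of moderate size cannot imitate either remedy.

Side information has been studied further in [5] and by Ledent et al. [9], who obtain a distribution-free bound of order $d^{3/2}$, up to logarithms, for inductive matrix completion (IMC) with $d$ features and constant rank. Recent work analyzes inexact feature subspaces [19] and four-component decompositions [1]. These are guarantees for particular estimators. Our upper bound combines feature hashing [17] with the splitting of frequent and rare entries from [13].

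Lower bounds against all feature maps are known for linear and kernel methods [3, 8]. Kamath et al. [8] point out that $\ell_1$ regularization escapes such bounds if the dimension is large enough. We quantify the dimension required, for a family that contains kernels, the lasso, and dirty models [18] built from trace, $\ell_1$ and group norms. The main tools are Pisier's method for bounding the Rademacher projection [11] and a theorem of Heinävaara on Schatten classes [7].

## 3 A General Family of Dirty Models

Let $R\in\mathbb R^{n\times n}$ be the target. Entries $e_1,\dots,e_m$ are drawn i.i.d. from an unknown distribution $\mathcal P$, and we observe $o_\alpha=R_{e_\alpha}+\zeta_\alpha$. Observations are *exact* if $\zeta_\alpha=0$, and *noisy* if the $\zeta_\alpha$ are independent uniform signs. The error of an estimate is $\operatorname{err}(Z)=\mathbb E_{e\sim\mathcal P}(Z_e-R_e)^2$.

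A *model of size $D$* assigns an arbitrary matrix $A_{ij}\in\mathbb R^{D\times D}$ to each entry. For a radius $t\ge0$ and an entry bound $B\in(0,\infty]$, let
$$K=\{(\langle A_{ij},M\rangle)_{ij}:\|M\|_*\le1\},\qquad F_t=\{Z\in tK:\|Z\|_\infty\le B\}.$$
The estimate is a solution of
$$\min_{Z\in F_t}\ \sum_{\alpha=1}^m(Z_{e_\alpha}-o_\alpha)^2.\tag{1}$$
A finite $B$ makes the loss bounded and Lipschitz, as in the analysis of [4]. The choice $B=\infty$ corresponds to its experiments. The model and $B$ may be random, and may depend on the given features, on $m$ and on bounds for the feature quality. They may not otherwise depend on $R$, on $\mathcal P$ or on the sample.

IMC is the case $A_{ij}=\mathbf x_i\mathbf y_j^T$. Matrices with one nonzero row give kernel methods, and diagonal matrices give the lasso. The family is also closed under sums:

- A penalty $\sum_s\lambda_s\|M_s\|_*$ with fixed ratios between the $\lambda_s>0$ corresponds to $A_{ij}=\bigoplus_sA^s_{ij}/\lambda_s$. Every penalized solution solves (1) for some $t$. This includes the group lasso.
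- Separate constraints $\|M_s\|_*\le t_s$ give the set with support function $W\mapsto\sum_st_s\|\sum_{ij}W_{ij}A^s_{ij}\|$. This is the spectral norm of a Kronecker sum of symmetric dilations, so the set is a model of size $\prod_s2D_s$.

In particular, both forms of DirtyIMC have size at most $4n^2$.

We use the following deterministic version of the corruption model in [4, Theorem 3]. Fix $k=O(1)$ and $1\le g\le h\le n$. Given features $X,Y\in\mathbb R^{n\times k}$ with rows of norm at most 1, let $\mathcal C_{g,h}$ consist of all $R=UV^T$ such that:

- the rows of $U,V\in\mathbb R^{n\times k}$ have norm at most 1;
- $U-X$ has at most $g$ nonzero rows, and $V-Y$ has at most $h$.

The corrupted positions are unknown. Since $\|R-XY^T\|_*\le4\sqrt{nh}$, the analysis of [4] gives $O(n\sqrt h)$ observations for this class.

## 4 Theoretical Analysis

We first construct a hard instance, and show that on it every model either underfits or overfits. We then compare the resulting bound with DirtyIMC and give matching constructions.

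### 4.1 Preliminaries

Write $\ell=\log 2D$, and let $c,C$ denote sufficiently small and large absolute constants. In Sections 4.1 and 4.2 we assume
$$n\ge C,\qquad \log^3n\le g\le h\le n,\qquad m\ge Ch,\tag{2}$$
together with one of two regimes:

- **(a)** $m\le c\,h\sqrt{g/\ell}$, in which case $\kappa=\log g/(6\log n)$.
- **(b)** $m\le c\,h\min(\sqrt g,g/\ell)/\log^9n$, in which case $\kappa=(6\log n)^{-1/2}$.

Set $\eta=10^{-6}$, $\beta=10^{-3}\kappa$ and $\epsilon_0=10^{-10}\kappa^2$.

Let $Z_\square$ denote the top-left $g\times h$ block of $Z$. For $u\in\{\pm1\}^g$ and $v\in\{\pm1\}^h$, let $R^{u,v}$ be any target whose block is $uv^T$. Let $R^0$ be any target whose block is zero. Whatever the features are, $\mathcal C_{g,h}$ contains such targets. We take $u,v$ uniformly at random.

Choose $q=2^{-J}$ with $4m\le qgh<8m$, and put $a=qg$. In both regimes $4C\le a\le\sqrt g$. Let $\delta_1,\dots,\delta_g$ be independent Bernoulli($q$) variables, and define
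$$I=\{i:\delta_i=1\},\quad S=I\times[h],\quad \mathcal P=(1-\beta)\operatorname{Unif}(S)+\beta\operatorname{Unif}([g]\times[h]).\tag{3}$$
If $I$ is empty, let $\mathcal P$ be uniform on the block.

The ability of a model to fit the signal is measured by
$$f_t(u,v)=\min_{Z\in F_t}\frac{\|Z_\square-uv^T\|_F}{\sqrt{gh}},\qquad t_0=\inf\{t:\mathbb Ef_t^2\le\eta\}\in(0,\infty].$$
Up to this critical radius, the model underfits.

**Lemma 1.** *With probability at least $0.99$ over $(u,v)$, every $Z\in F_t$ with $t\le t_0$ has error greater than $\epsilon_0$ for the target $R^{u,v}$.*

### 4.2 Fitting the Signal Forces Fitting the Noise

Let $\|\cdot\|_K$ be the norm on $E=\operatorname{span}K$ with unit ball $K$. Let $G$ be an independent $g\times h$ matrix with i.i.d. entries, and put $\xi_{ij}=\delta_iG_{ij}$. Thus $\xi$ is pure noise on about $a$ rows. The key lemma turns any representation of rank-one sign matrices into a cheap representation of $\xi$.

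**Lemma 2.** *Let $Z:\{\pm1\}^g\times\{\pm1\}^h\to K$ be any map. Put $L_{ij}=\mathbb E[u_iv_jZ(u,v)]$ and $L(x)=\sum_{ij}x_{ij}L_{ij}$. If $G$ is standard Gaussian, then*
$$\mathbb E\|L(\xi)\|_K\le C\log^3n\left(\frac a{\sqrt g}+\log^{3/2}n\,\sqrt{\frac{a\ell}g}\right).$$

The size $D$ enters only through the second term. This is why enlarging the model has no polynomial effect until $\log D$ is about $\sqrt g$.

When $t_0$ is finite, we rescale the model so that $t_0=1$.

**Lemma 3.** *Suppose $t_0=1$. Let $G$ have uniform sign entries in regime (a), and standard Gaussian entries in regime (b). Then there is a matrix $H$, depending only on $\xi$, such that*
$$\mathbb E\|H_\square-\xi\|_F^2\le8\eta m,\qquad\Pr(\kappa H\in F_1)\ge0.98.$$

Combining Lemmas 1 and 3 gives the lower bound.

**Theorem 1.** *Assume (2), and sample from the random distribution (3). For every model of size $D$ and every $B\in(0,\infty]$:*

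*(i) In either regime, with noisy observations of $R^{u,v}$, the following holds with probability at least $0.9$. For every $t\ge0$, every solution of (1) has error greater than $\epsilon_0$.*

*(ii) In regime (b), fix any $t$ and take exact observations. Then either for the random target $R^{u,v}$ or for $R^0$, with probability at least $0.9$ some solution of (1) has error greater than $\epsilon_0$.*

Part (i) allows the radius and the solution to be chosen by an oracle that knows the target. In regime (a), $\epsilon_0$ is a constant whenever $g\ge n^{\Omega(1)}$. Part (ii) makes no claim about particular rules for choosing among optimal solutions.

### 4.3 Sample Complexity Analysis

Let $\epsilon_n=10^{-10}/(6\log n)$, the value of $\epsilon_0$ in regime (b). A possibly random model, with $B$ and $t$ fixed in advance, *recovers* a class from $m$ observations if, for every target in the class and every $\mathcal P$, with probability at least $2/3$ all solutions of (1) have error at most $\epsilon_n$. Let $m^*(D)$ be the least $m_0$ such that, for each $m\ge m_0$, some model of size $D$ recovers the class. The statements below hold for both exact and noisy observations.

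We first consider the main guarantee of [4]. Its residual is $R-\Pi_XR\Pi_Y$, where $\Pi_X,\Pi_Y$ are orthogonal projections determined by the features.

**Corollary 1.** *Fix any features and $2\le\mathcal N\le n$. Consider the targets of rank at most one, with entries in $\{0,\pm1\}$, whose residual has trace norm at most $\mathcal N$. If $\log D\le(1+\mathcal N/\sqrt n)\operatorname{polylog}n$, then*
$$m^*(D)=\tilde\Omega\big(\min(\mathcal N^2,\mathcal N\sqrt n)\big).$$

So no redesign of quasi-polynomial size improves that guarantee by more than logarithmic factors. For corrupted items, however, a large improvement is possible.

**Theorem 2.** *Let $0<\epsilon<1$ and $B=9$. For each of the following random models, each $R\in\mathcal C_{g,h}$ and each $\mathcal P$, the worst solution of (1) has expected error $O(\epsilon)$. Constants may depend on $k$.*

*(i) Let $r,s$ be the least powers of two with $r\ge g/\epsilon$ and $s\ge h/\epsilon$. Let $\pi:[n]\to[r]$ and $\pi':[n]\to[s]$ be uniformly random maps. Use IMC with features $(\mathbf x_i,\mathbf e_{\pi(i)})$ and $(\mathbf y_j,\mathbf e_{\pi'(j)})$, radius $t=\sqrt{(k+4g)(k+4h)}$, and $m\ge h\sqrt g/\epsilon^3$ observations.*

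*(ii) For any power of two $b\le g$, there is a model of size $(2h/\epsilon)^{O(b)}$ for which $m\ge gh\log(2h/\epsilon)/(b\epsilon^4)$ observations suffice.*

The features added in (i) carry no information about $R$. They help by making items share parameters.

The gain over DirtyIMC is not only in the analysis. Take $X=Y=V=\mathbf 1$, let $U$ equal $\mathbf 1$ except for $U_1=-1$, and sample uniformly from the first two rows. Penalized DirtyIMC with $\lambda_N>0$ sets $N=0$ on unobserved columns, so it predicts the same value in both rows there. Its error is therefore at least $1-m/n$, while Theorem 2 needs $O(1)$ observations for constant error.

Together, the two theorems determine the trade-off between size and sample complexity.

**Theorem 3.** *There is a constant $C_k$ such that, for all features $X,Y$ as in Section 3, all $1\le g\le h\le n$ and all $D\ge n^{C_k}$, the class $\mathcal C_{g,h}$ satisfies*
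$$m^*(D)=\tilde\Theta\big(h\cdot\max\{1,\min(\sqrt g,\ g/\log D)\}\big).$$

Every estimator needs $\Omega(h)$ observations for this class. A semidefinite program with a max-norm constraint attains error $O(\epsilon)$ from $h/\epsilon^3$ observations, as noted in the proof of Theorem 2. A model of the form (1) reaches this rate only when $\log D=\tilde\Omega(g)$. In the case $g=h=n$, Theorem 3 says that no fixed feature map of dimension up to $\exp(\sqrt n)$ improves the exponent $3/2$ of distribution-free trace-norm completion.

## Appendix A: Proofs

We use the following known facts. Here $\|\cdot\|$ is the spectral norm, and the $u_i$ are independent uniform signs.

- **(F1)** [15, Theorem 4.1.1] If $\Phi_1,\dots,\Phi_g$ are $D\times D$ matrices of norm at most 1, then $\mathbb E\|\sum u_i\Phi_i\|\le\sqrt{2g\log2D}$.
- **(F2)** [7, Corollary 1.5] The real span of any two matrices, under the Schatten $p$-norm, is linearly isometric to a subspace of an $L_p$ space.
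- **(F3)** (Talagrand's concentration inequality [16, Theorem 5.2.16].) If $x$ has independent coordinates in $[-1,1]$, and $f\ge0$ is convex and $\sigma$-Lipschitz, then $(\mathbb Ef(x)^p)^{1/p}\le\mathbb Ef(x)+C\sigma\sqrt p$ for $p\ge1$.
- **(F4)** (Talagrand's comparison inequality [16, Corollary 8.6.3].) If a centered process on a Euclidean set $\mathcal T$ satisfies $\|X_\theta-X_{\theta'}\|_{\psi_2}\le\|\theta-\theta'\|_2$, then $\mathbb E\sup X_\theta$ is at most $C$ times the Gaussian width of $\mathcal T$.
- **(F5)** (Khintchine–Kahane [10].) Every seminorm $f$ satisfies $\mathbb Ef(u)^2\le C(\mathbb Ef(u))^2$.
- **(F6)** (Bennett [16, Theorem 2.9.2].) A sum of independent centered variables, each bounded by $B$ and with total variance at most $qB^2$, exceeds $xB$ in absolute value with probability at most $2(eq/x)^x$.

The norm on $E$ dual to $\|\cdot\|_K$ is
$$|W|=\sup_{Z\in K}\langle W,Z\rangle=\Big\|\sum_{ij}W_{ij}A_{ij}\Big\|.$$

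### Proof of Lemma 1

We have $f_0=1$, and $f_t$ is nonincreasing in $t$. It is continuous because $K$ is bounded and $(t'/t)F_t\subseteq F_{t'}$ for $t'\le t$. Let $f=f_{t_0}$, interpreted as a limit if $t_0=\infty$. Then $\mathbb Ef^2\ge\eta$, with equality if $t_0<\infty$.

The function $f$ is the normalized distance from $uv^T$ to a convex set. It is therefore convex and $g^{-1/2}$-Lipschitz in $u$, and convex and $h^{-1/2}$-Lipschitz in $v$. Flipping one sign decreases $f$ by at most twice the absolute value of the corresponding coordinate of a subgradient. The Efron–Stein inequality then gives $\operatorname{Var}f\le2/g+2/h$.

Since $g$ is large, $f\ge\sqrt\eta/2$ with probability at least $0.99$. On this event, the uniform part of (3) contributes error at least $\beta\eta/4>\epsilon_0$. □

### Proof of Lemma 2

We first compare a random matrix series with a random half of it. The comparison will be iterated, so the exact factor $\sqrt2$ matters.

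**Lemma 4.** *Let $\Phi_i$ be finitely many $D\times D$ matrices, and let $\sigma=\sup_{\|x\|_2\le1}\|\sum x_i\Phi_i\|$. Let $\theta_i$ be independent Bernoulli$(1/2)$ variables. For every even $p\ge2$,*
$$\mathbb E\Big\|\sum u_i\Phi_i\Big\|\le\sqrt2\,D^{1/p}\Big(\mathbb E\Big\|\sum\theta_iu_i\Phi_i\Big\|+C\sigma\sqrt p\Big).$$

*Proof.* For real $y,z$ we have $\mathbb E(y+u_iz)^p\le\mathbb E(y+\sqrt2\theta_iu_iz)^p$. Indeed, the odd moments of both multipliers vanish, and every even moment of $\sqrt2\theta_iu_i$ is at least 1. By (F2), the same inequality holds for matrices $y,z$, with the $p$-th power of the Schatten norm. Replacing one multiplier at a time gives
$$\mathbb E\Big\|\sum u_i\Phi_i\Big\|_{S_p}^p\le2^{p/2}\,\mathbb E\Big\|\sum\theta_iu_i\Phi_i\Big\|_{S_p}^p.$$
Now use $\|\cdot\|\le\|\cdot\|_{S_p}\le D^{1/p}\|\cdot\|$ and (F3). □

We now prove Lemma 2 in four steps.

*Step 1: duality.* Choose a measurable $W=W(\xi)\in E$ with $|W|\le1$ and $\langle W,L(\xi)\rangle=\|L(\xi)\|_K$. Put $T_{ij}=q^{-1}\mathbb E[\xi_{ij}W]$ and $T(x)=\sum x_{ij}T_{ij}$. Then
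$$\mathbb E\|L(\xi)\|_K=q\sum_{ij}\langle T_{ij},L_{ij}\rangle=q\,\mathbb E\langle T(uv^T),Z(u,v)\rangle\le q\,\mathbb E|T(uv^T)|.\tag{4}$$

*Step 2: linearization.* We claim that
$$(\mathbb E|T(\xi)|^2)^{1/2}\le\Lambda:=C\log^3n.\tag{5}$$
The argument adapts Pisier's method [11].

For $|\rho|\le1$, form $\xi'$ from $\xi$ independently row by row. With probability $1-\rho^2$, resample row $i$ together with $\delta_i$. Otherwise, replace it by $\delta_i(\rho G_i+\sqrt{1-\rho^2}G_i')$, where $G'$ is an independent copy of $G$. Let $S_\rho W=\mathbb E[W(\xi')\mid\xi]$, so that $|S_\rho W|\le1$.

The functions of row $i$ have an orthogonal basis consisting of $1$, $\delta_i-q$, and $\delta_i\mathrm{He}_\mu(G_i)$ for Hermite polynomials of degree $|\mu|\ge1$. These are eigenfunctions of $S_\rho$ with eigenvalues $1$, $\rho^2$ and $\rho^{2+|\mu|}$. Taking products over rows gives $S_\rho=\sum_{\nu\ge0}\rho^\nu Q_\nu$, where the $Q_\nu$ are orthogonal projections. The range of $Q_3$ is exactly the span of the $\xi_{ij}$. Since $\mathbb E\xi_{ij}^2=q$, we get $Q_3W=T(\xi)$.

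As $\dim E\le n^2$, John's theorem places $|\cdot|$ within a factor $n$ of a Euclidean norm. Hence $\|Q_\nu W\|_{L_2(E)}\le n$ for every $\nu$. With $d_0=\lceil\log_2n\rceil$, it follows that the polynomial $\sum_{\nu\le d_0}\rho^\nu Q_\nu W$ has $L_2(E)$ norm at most 2 for $|\rho|\le1/2$. Compose it with a linear functional of norm one, and apply Bernstein's inequality for derivatives of polynomials three times on nested intervals. This bounds the cubic coefficient by $Cd_0^3$, which proves (5).

*Step 3: rank-one inputs on few rows.* Let $w(I)=\mathbb E[\,|T(\xi)|\mid I\,]$, so that $\mathbb Ew(I)^2\le\Lambda^2$. Write $u_I$ for $u$ with the coordinates outside $I$ set to zero.

Fix $u$ and a nonempty $I$. The vector $v=\operatorname{sign}(\xi^Tu)$ is uniform, and $\mathbb E[\xi\mid v]=\sqrt{2/(\pi|I|)}\,u_Iv^T$. By Jensen's inequality and Cauchy–Schwarz,
$$\mathbb E|T(u_Iv^T)|\le\sqrt{\pi/2}\ \mathbb E\big[\sqrt{|I|}\,w(I)\big]\le\sqrt{\pi a/2}\,\Lambda.\tag{6}$$

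Next, let $\mathcal T_I=\{(\langle T_{ij},Z\rangle)_{i\in I,j\le h}:Z\in K\}$. This set contains zero and has Gaussian width $w(I)$. Define
$$\sigma(I,v)=\sup_{\|x\|_2\le1}|T(x_Iv^T)|=\sup_{\Theta\in\mathcal T_I}\|\Theta v\|_2.$$
The inequalities of Khintchine and Minkowski give $(\mathbb E_v\|\Theta v\|_2^p)^{1/p}\le\sqrt p\,\|\Theta\|_F$ for every matrix $\Theta$ and $p\ge2$. Therefore, with an independent sign $\varepsilon$, the centered process $\varepsilon\|\Theta v\|_2$ has increments of $\psi_2$ norm at most $C\|\Theta-\Theta'\|_F$. Its expected supremum is $\frac12\mathbb E_v\sigma(I,v)$. By (F4) and (F5), $\mathbb E_v\sigma(I,v)^2\le Cw(I)^2$. Thus
$$\mathbb E\sigma(I,v)^2\le C\Lambda^2.\tag{7}$$

*Step 4: from few rows to all rows.* Let $\tau_i$ be independent and uniform on $[0,1)$, and put $I_j=\{i:\tau_i<2^jq\}$ for $0\le j\le J$. Then $I_0$ has the law of $I$, $I_J=[g]$, and $I_{j-1}$ is a random half of $I_j$.

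The set $I_j$ is a union of $2^j$ sets that each have the law of $I$, and $\sigma(\cdot,v)^2$ is subadditive. So (7) gives $\mathbb E\sigma(I_j,v)\le C2^{j/2}\Lambda$.

Let $\psi_j=2^{-j/2}\mathbb E|T(u_{I_j}v^T)|$. Given $I_j$ and $v$, the quantity $|T(u_{I_j}v^T)|$ is the spectral norm of a series of $D\times D$ matrices with signs $u_i$. Lemma 4 yields
$$\psi_j\le D^{1/p}(\psi_{j-1}+C\Lambda\sqrt p).$$
Take $p$ to be the least even integer with $p\ge J\ell$, so that $D^{J/p}\le e$. Iterating and using (6),
$$\psi_J\le C\Lambda(\sqrt a+J^{3/2}\sqrt\ell).$$
The right side of (4) equals $\sqrt q\,\psi_J$. Since $q=a/g$ and $J\le\log_2n$, the lemma follows. □

### Proof of Lemma 3

Since $t_0=1$, there are matrices $Z(u,v)\in F_1$ with
$$\mathbb E\|Z(u,v)_\square-uv^T\|_F^2\le\eta gh.\tag{8}$$
Replacing $Z(u,v)$ by $\frac12(Z(u,v)-Z(u,-v))$, we may assume that $Z$ is odd in $v$. We will construct $H$ with
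$$\mathbb E\|H_\square-\xi\|_F^2\le q\eta gh,\qquad\mathbb E\|H\|_K\le0.01,\qquad\Pr(|H_e|>B/\kappa)\le2n^{-3}\ \text{ for all }e.\tag{9}$$
The last condition is vacuous if $B=\infty$. Since $qgh<8m$ and $\kappa\le1$, the lemma follows from (9) by Markov's inequality and a union bound.

*Regime (b).* Take $H=L(\xi)$. The matrix $(L_{ij})_\square-\mathbf e_i\mathbf e_j^T$ is the coefficient of $u_iv_j$ in $Z_\square-uv^T$. Bessel's inequality and (8) give the first condition. Lemma 2 gives the second when $c$ is small. Given $I$, each $H_e$ is a centered Gaussian with variance at most $\sum_{ij}(L_{ij})_e^2\le B^2$, which gives the third.

*Regime (a).* Let $Z_i(v)=\mathbb E_u[u_iZ(u,v)]$, and take $H=\sum_i\delta_iZ_i(G_i)$. The summands are independent, and they are centered because $Z_i$ is odd. By Bessel's inequality in $u$,
$$\mathbb E\|H_\square-\xi\|_F^2=q\sum_i\mathbb E\|Z_i(v)_\square-\mathbf e_iv^T\|_F^2\le q\eta gh.$$

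For fixed $v$, choose $W_i$ with $|W_i|\le1$ and $\langle W_i,Z_i(v)\rangle=\|Z_i(v)\|_K$. By (F1),
$$\sum_i\|Z_i(v)\|_K=\mathbb E_u\Big\langle\sum_iu_iW_i,\,Z(u,v)\Big\rangle\le\sqrt{2g\ell}.$$
Hence $\mathbb E\|H\|_K\le a\sqrt{2\ell/g}\le0.01$.

Finally, the summands of $H_e$ are bounded by $B$, and their total variance is at most $qB^2$. Apply (F6) with $x=1/\kappa\ge6$. Since $q\le g^{-1/2}$, the probability is at most $2g^{-x/2}=2n^{-3}$. □

### Proof of Theorem 1

Lemma 1 handles $t\le t_0$ in both parts, so assume $t>t_0=1$. By Chebyshev's inequality,
$$2m\le|S|\le16m\tag{10}$$
with probability at least $0.99$. On this event, every entry has probability at most $1/|S|\le1/(2m)$.

*Part (i).* We couple the noise with $G$. Set $\zeta_\alpha=\operatorname{sign}(G_{e_\alpha})$ the first time an entry is drawn, and use fresh signs for repeats. The $\zeta_\alpha$ then have the required law, and $H$ is independent of the sampled positions given $I$.

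Let $n_e$ be the number of times $e$ is drawn. For each of the following six inequalities, the probability that (10) holds and the inequality fails is at most $0.01$:
$$\#\{\alpha:e_\alpha\notin S\}\le100\beta m,\qquad\sum_en_e^2\le150m,\qquad\sum_en_e^2\xi_e^2\le150m,$$
$$\sum_\alpha(H_{e_\alpha}-\xi_{e_\alpha})^2\le400\eta m,\qquad\sum_{\alpha:e_\alpha\in S}\zeta_\alpha R_{e_\alpha}\le10\sqrt m,\qquad\sum_\alpha\zeta_\alpha\xi_{e_\alpha}\ge m/3.$$

The first four follow from Markov's inequality. The expectations restricted to (10) are at most $\beta m$, $1.5m$, $1.5m$ and $4\eta m$, respectively. The fifth is Chebyshev's inequality.

For the sixth, reveal $(e_\alpha,G_{e_\alpha},\zeta_\alpha)$ in order. Each draw is a new entry of $S$ with conditional probability at least $(1-\beta)/2$. So each term has conditional mean at least $\frac{1-\beta}2\sqrt{2/\pi}>0.39$, and its second moment is at most 1. Chebyshev's inequality for the martingale part gives the claim.

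Adding the failure probabilities of (10), Lemma 1 and Lemma 3, all these events hold together with probability at least $0.9$. Suppose they hold, and that for some $t>1$ a solution $\hat Z$ has error at most $\epsilon_0$.

Put $\Delta=\hat Z-R$ and $\rho_\alpha=o_\alpha-\hat Z_{e_\alpha}=\zeta_\alpha-\Delta_{e_\alpha}$. Since zero is feasible, $\|\rho\|_2\le\|o\|_2\le2\sqrt m$. Also $\sum_{e\in S}\Delta_e^2\le32\epsilon_0m$. By Cauchy–Schwarz, both $\sum_{e\in S}n_e|\Delta_e|$ and $\sum_{e\in S}n_e|\xi_e\Delta_e|$ are at most $70\sqrt{\epsilon_0}\,m$. Therefore
$$\sum_\alpha\rho_\alpha H_{e_\alpha}\ge\frac m3-70\sqrt{\epsilon_0}\,m-2\sqrt m\sqrt{400\eta m}\ge0.29m.$$

On the other hand, $\rho_\alpha\hat Z_{e_\alpha}\le\zeta_\alpha R_{e_\alpha}+2|\Delta_{e_\alpha}|$ when $e_\alpha\in S$, and $\rho_\alpha\hat Z_{e_\alpha}\le o_\alpha^2/4\le1$ otherwise. By (2), $10\sqrt m\le0.1\kappa m$. Hence
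$$\sum_\alpha\rho_\alpha\hat Z_{e_\alpha}\le10\sqrt m+140\sqrt{\epsilon_0}\,m+100\beta m\le0.21\kappa m.$$
Thus $\sum_\alpha\rho_\alpha(\kappa H-\hat Z)_{e_\alpha}>0$. Since $\kappa H\in F_t$, this contradicts the first-order optimality of $\hat Z$.

*Part (ii).* Take the target $R^0$. Given $I$ and the sample, let $\Pi$ be the orthogonal projection of $\mathbb R^S$ onto $\{x:L(x)_{e_\alpha}=0\text{ for all }\alpha\}$. Put $H'=L(\Pi\xi)$.

Conditionally on $I$ and the sample, $\Pi\xi=\mathbb E[\xi\mid\Pi\xi]$. By Jensen's inequality, the first two bounds of (9) hold for $(H',\Pi\xi)$ in place of $(H,\xi)$. The third also holds, because the variances of the entries do not increase. So $\kappa H'\in F_t$ with probability at least $0.98$. In that case it solves (1), since its loss is zero.

Under (10), $\Pi$ has rank at least $|S|/2$. Each of the bounds $\|\Pi\xi\|_F^2\ge|S|/4$ and $\|H'_\square-\Pi\xi\|_F^2\le800\eta m$ fails with probability at most $0.01$. Together they give $\sum_{e\in S}(H'_e)^2\ge0.48^2|S|$. Hence $\operatorname{err}(\kappa H')\ge\kappa^2/5>\epsilon_0$. □

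### Proof of Theorem 2

*Approximation.* For each bucket of $\pi$ that contains a corrupted row, pick one such row $i$ and store $U_i-\mathbf x_i$. Store zero in all other buckets. This gives $P\in\mathbb R^{r\times k}$, with rows of norm at most 2 and $\|P\|_F^2\le4g$. Define $Q\in\mathbb R^{s\times k}$ in the same way for the columns, and put
$$Z^\circ_{ij}=(\mathbf x_i+P_{\pi(i)})^T(\mathbf y_j+Q_{\pi'(j)}).$$
Then $\|Z^\circ\|_\infty\le9$. Moreover, $Z^\circ_{ij}=R_{ij}$ unless $i$ or $j$ shares its bucket with a corrupted item other than itself. This has probability at most $2\epsilon$, so $\mathbb E\operatorname{err}(Z^\circ)\le200\epsilon$. In model (i), $Z^\circ$ is represented by $M=\binom{I_k}P\binom{I_k}Q^T$, whose trace norm is at most $t$.

*Estimation.* The squared loss is $O(1)$-Lipschitz on the feasible set, and the excess risk of $Z$ over $R$ is $\operatorname{err}(Z)$. By symmetrization and contraction [2], the expected error of the worst solution is at most $200\epsilon+C\,\mathbb E\mathcal G/m$. Here
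$$\mathcal G=\mathbb E_\gamma\sup_{Z\in F_t}\sum_\alpha\gamma_\alpha Z_{e_\alpha},$$
and the $\gamma_\alpha$ are standard Gaussian.

Suppose each feasible vector $z=(Z_{e_\alpha})_\alpha$ can be written as $z'+z''$, with $z'$ in a subspace $\mathcal V$ and $z''$ in a set $\mathcal F$. Then $\langle\gamma,z\rangle=\langle\Pi_{\mathcal V}\gamma,z\rangle+\langle\Pi_{\mathcal V^\perp}\gamma,z''\rangle$. Using $\|z\|_2\le9\sqrt m$ and Jensen's inequality,
$$\mathcal G\le9\sqrt{m\dim\mathcal V}+\mathbb E\sup_{z''\in\mathcal F}\langle\gamma,z''\rangle.\tag{11}$$

*Part (i).* Call the lower-right $r\times s$ block of $M$ its corner. Let $\mathcal V$ be spanned by the contributions of all entries outside the corner, and of the corner entries used by more than $\epsilon^{-2}$ observations. Then $\dim\mathcal V\le k^2+k(r+s)+\epsilon^2m$.

The remaining corner entries contribute at most $t\,\mathbb E\|\Gamma\|$ to (11), where $\Gamma$ is an $r\times s$ matrix of independent centered Gaussians with variances at most $\epsilon^{-2}$. Thus
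$$\mathcal G\le9\sqrt{m\big(k^2+k(r+s)+\epsilon^2m\big)}+t(\sqrt r+\sqrt s)/\epsilon.$$
This is $O(\epsilon m)$ when $m\ge h\sqrt g/\epsilon^3$.

*Part (ii).* Let $\mathcal Z_r\subseteq\{\pm1\}^r$ consist of all concatenations of $b$ signed rows of the Hadamard matrix of order $r/b$. By Parseval and Cauchy–Schwarz, a vector in $[-1,1]^{r/b}$ has Hadamard coefficients of $\ell_1$ norm at most $\sqrt{r/b}$. Hence $[-1,1]^r\subseteq\sqrt{r/b}\,\operatorname{conv}\mathcal Z_r$.

Keep the contributions of the blocks of model (i) outside the corner. Replace the corner by a lasso component with dictionary $\{zz'^T:z\in\mathcal Z_r,z'\in\mathcal Z_s\}$ and radius $4k\sqrt{rs}/b$. This component contains $PQ^T$, so $Z^\circ$ is feasible. The dictionary has at most $(2s)^{2b}$ elements, which gives the stated size.

Apply (11) with $\mathcal V$ spanned by the blocks outside the corner. The Gaussian maximal inequality gives
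$$\mathcal G\le9\sqrt{m(k^2+k(r+s))}+\frac{4k\sqrt{rs}}b\sqrt{4mb\log2s},$$
which is $O(\epsilon m)$ for the stated $m$. □

For the max-norm remark in Section 4.3, constrain the corner to have max-norm at most 4 instead, which $PQ^T$ satisfies. By Grothendieck's inequality, the corner then lies in a constant multiple of the convex hull of the at most $2^{r+s}$ rank-one sign matrices [14]. So (11) gives $\mathcal G=O(\sqrt{m(r+s)})$, and $m\ge h/\epsilon^3$ suffices.

### Proof of Theorem 3 and Corollary 1

For the upper bound, apply Theorem 2 with $\epsilon$ a small multiple of $\epsilon_n$, and use Markov's inequality. In part (ii), take the largest power of two $b\le\min(g,\log D/(C_k\log n))$. Padding with zeros brings either model to size $D$. The two models need $\tilde O(h\sqrt g)$ and $\tilde O(h+gh/\log D)$ observations, respectively.

For the lower bound, consider any class containing the targets $R^{u,v}$ and $R^0$. First sample uniformly from one row of the block, with $m\le h/2$. Flipping all unobserved signs in that row leaves the observations unchanged, and any estimate has average error at least $1/2$ over the two targets. So every estimator fails with probability at least $1/2$, and $m^*(D)=\Omega(h)$.

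This proves the lower bound unless $c\min(\sqrt g,g/\ell)/\log^9n\ge2C$. In that case (2) holds for the largest $m$ in regime (b), and Theorem 1 applies. Its hard instances do not depend on the realization of a random model. For noisy observations, averaging gives a fixed target and distribution with failure probability at least $0.9$. For exact observations, one of the two alternatives of part (ii) holds with probability at least $1/2$ over the model. Averaging then gives failure probability at least $0.45>1/3$. This proves Theorem 3.

For Corollary 1, take the hard targets to be zero outside the block. Their residuals have trace norm at most $2\|R\|_*\le2\sqrt{gh}$. If $\mathcal N\le2\sqrt n$, use $g=1$ and $h=\lfloor\mathcal N^2/4\rfloor$, which gives $\Omega(\mathcal N^2)$. Otherwise use $h=n$ and $g=\lfloor\mathcal N^2/(4n)\rfloor$. Then $\log D=\tilde O(\sqrt g)$, and the bound just proved is $\tilde\Omega(n\sqrt g)=\tilde\Omega(\mathcal N\sqrt n)$. □
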